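# Optimal Deterministic Auctions When the Seller Knows Only Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one object to $n$ bidders with bounded, arbitrarily correlated private values. She maximizes worst-case expected revenue over deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms. Suppose that whenever she considers a joint distribution possible, she also considers possible every distribution that first-order stochastically dominates it. We prove that some *score auction* is then optimal: each bid is converted into a score that does not depend on the other bids, and the highest score wins if it clears zero. No independence, symmetry, regularity or convexity is needed.

If the seller instead knows the means and lower bounds on the covariances (below their largest feasible values), *linear* scores are optimal for every $n$. This answers a question of Suzdaltsev (2020). For nonnegative covariances we also find the optimal parameters. If her information is a single lower-bound distribution, randomization improves her guarantee by a factor of at most 20. If that distribution has a positive, continuous, symmetric, affiliated and log-concave density, a second-price auction with a fixed reserve is an optimal deterministic mechanism.

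## 1 Introduction

The optimal auction of Myerson (1981) has a simple form. Every bid is turned into a score by a bidder-specific function, and the best score wins unless it is negative. This form relies on independent values. With correlation, the seller wants to use each bid as information about the other bidders. She can then extract the full surplus with side bets (Crémer and McLean, 1988). Even under dominant strategies and ex post participation, the optimal reserve depends on the losing bids (Lopomo, 2001; Segal, 2003), and finding the best deterministic mechanism for three bidders is NP-hard (Papadimitriou and Pierrakos, 2011).

Suzdaltsev (2020) found a correlated setting in which Myerson's form returns. If the seller knows only the means and an upper bound on values, a score auction with linear scores is maxmin optimal among deterministic mechanisms. His seller knows nothing about correlation, so one might suspect that the result disappears once she learns something about it. He leaves open even the case of three bidders whose covariances are known to be nonnegative.

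We show that ignorance of the correlation is not needed. It is enough that the seller's information bounds the values only from below. Such information arises naturally. Past bids understate values when bidders shade them or drop out early (Haile and Tamer, 2003), and Suzdaltsev motivates lower bounds on means in a similar way. A seller with such data may know the entire joint distribution of past bids and still be unable to exclude higher values.

Throughout, there is one object and values are private and bounded. Unless stated otherwise, mechanisms are deterministic, dominant-strategy incentive compatible and ex post individually rational. The main result, theorem 1, says that a score auction is optimal for *every* set of joint distributions that is closed upward under first-order stochastic dominance. Moreover, each mechanism is weakly outperformed by one score auction for all such sets at once.

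The idea is easiest to see with finitely many values. Take any mechanism and start from the profile $q$ at which every bidder has the highest value. Ask who wins at $q$, and offer the object to that bidder $i$ at the price $q_i$. If he declines, lower $q_i$ by one step and ask again. Stop when the mechanism makes no sale. The result is a fixed list of offers, and a position in this list is a score. Now suppose $i$ accepts the offer made at $q$. Then his rivals' values are at most $q_{-i}$. Against the original mechanism, Nature could have raised them to exactly $q_{-i}$, and $i$ would then have won and paid at most $q_i$. So every offer on the list is at least what the original mechanism could guarantee.

Theorem 2 settles Suzdaltsev's question. With known means and lower bounds on the covariances, a linear score auction is optimal for any number of bidders. This information is not closed upward, and the proof needs a second kind of step in the descent.

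We then solve two cases. For a single lower-bound distribution that is symmetric, affiliated and log-concave, the textbook second-price auction with a fixed reserve is optimal. For known means and nonnegative covariances, the optimal reserves maximize an explicit function. When $n\ge3$ bidders have a common mean below $2/n$ of the upper bound, the solution gives two of them a lower reserve than the rest. Every second-price auction with a common reserve is then strictly suboptimal, unlike in the means-only model.

Finally, we examine the restrictions on mechanisms. In both theorems, dominant strategies can be relaxed to pure-strategy Bayesian equilibrium with unknown beliefs, provided participation remains ex post. For a single lower-bound distribution, randomization gains at most a constant factor, whatever the distribution and the number of bidders.

### 1.1 Relation to literature

The closest work is Suzdaltsev (2020). We take from it the class of mechanisms, the linear score auctions, and the strategy of improving a mechanism while holding a lower bound on its revenue fixed. There the lower bound is affine and the improvement uses Brouwer's theorem. Here the lower bound is any nondecreasing function or, in theorem 2, a possibly nonmonotone polynomial. His optimality result is the case of theorem 2 in which the covariance bounds are vacuous.

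Other work on robust auctions with correlated values fixes a particular kind of information. Koçyiğit et al. (2020) and Che (2019) assume known means and optimize within restricted classes of randomized mechanisms. Following Carroll (2017), Bei et al. (2019), He and Li (2022) and Zhang (2021) assume known marginals. The first of these gives constant-factor approximations, and the other two give conditions under which a random reserve is optimal within a class. Bachrach et al. (2026) obtain optimality among all mechanisms when the expected highest or second-highest value is known. These papers allow randomization, which our exact results do not. Theorem 1, on the other hand, places no restriction on what the lower bounds concern, and they may describe the whole joint distribution.

Score-like allocation rules have been characterized through non-bossiness by Mishra and Quadir (2014), and sequential posted prices through a related axiom by Paes Leme et al. (2023). Rastegari et al. (2011) study revenue monotonicity as an axiom in combinatorial auctions. We impose no such axioms.

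Two of our techniques have relatives elsewhere. The descent in section 4 is akin to the construction of paths from small-gain conditions in control theory (Dashkovskiy et al., 2010). The bound on randomization separates the highest bidder from the rest, as in Ronen (2001), and then samples and prunes intervals, as in contention resolution (Chekuri et al., 2014).

### 1.2 Organization of the paper

Section 2 sets up the model and states the two theorems. Section 3 introduces the condition on which the proofs rest, and sections 4 and 5 give the proofs. Section 6 contains the parametric solutions, section 7 the extensions, and section 8 the open problems. Three longer proofs are in the Appendix.

## 2 Model

**Notation.** Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. The profile $(y,v_{-i})$ is $v$ with its $i$th coordinate replaced by $y$. We write $y^+=\max\{y,0\}$.

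There are $n\ge 2$ bidders with quasilinear utility and private values $v\in V=[0,1]^n$. We consider Borel, deterministic, dominant-strategy incentive compatible and ex post individually rational mechanisms. Their form is standard (see Segal, 2003). Given $v_{-i}$, the winning bids of bidder $i$ form an upper interval, possibly empty. If he wins, he pays its infimum. He may also receive a subsidy that depends only on $v_{-i}$.

Subsidies only lower revenue, so we set them to zero and call the resulting class $\mathcal M$. Let $t^M(v)\in[0,1]$ be the revenue of $M$ at $v$.

The seller knows that the distribution of $v$ belongs to a nonempty set $\Delta$ of Borel distributions on $V$. She solves

$$\sup_{M\in\mathcal M}\underline R(M),\qquad \underline R(M):=\inf_{F\in\Delta}\mathbb E_F\,t^M(v).\tag{1}$$

We call $\underline R(M)$ the *guarantee* of $M$, and denote the value of (1) by $R^*$.

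Write $G\succeq F$ if there are random vectors $w\sim G$ and $v\sim F$ with $w\ge v$ almost surely.

**Definition 1.** $\Delta$ is *upward closed* if $F\in\Delta$ and $G\succeq F$ imply $G\in\Delta$.

One example is $\Delta^\uparrow(F_0):=\{G:G\succeq F_0\}$, for any joint distribution $F_0$. Others are given by lower bounds on expectations of nondecreasing functions, such as moments, cross-moments, order statistics, and marginal or joint tail probabilities. Unions and intersections of upward closed sets are upward closed.

**Definition 2.** A mechanism in $\mathcal M$ is a *score auction* if there are strictly increasing functions $s_i:[0,1]\to\mathbb R$ such that bidder $i$ wins when $s_i(v_i)>\sigma_i$ and loses when $s_i(v_i)<\sigma_i$, where
$$\sigma_i:=\max\{0,\max_{j\ne i}s_j(v_j)\}.$$

**Theorem 1.**

1. *For every $M\in\mathcal M$ there is a score auction $S$ such that*
$$t^S(v)\ge\inf_{w\ge v}t^M(w)\quad\text{for all }v\in V,$$
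*and such that $\underline R(S)\ge\underline R(M)$ for every upward closed $\Delta$.*
2. *For every upward closed $\Delta$, some score auction solves (1).*

The second theorem uses the corner-hitting auctions of Suzdaltsev (2020), with a fixed tie-breaking rule.

**Definition 3.** For $r\in V$, the *linear score auction* $LSA(r)$ has scores $s_i(v_i)=(v_i-r_i)/(1-r_i)$ if $r_i<1$, and $s_i(v_i)=v_i-1$ if $r_i=1$. The object is sold only if some score is positive, and ties go to the lowest index.

The winner $i$ of $LSA(r)$ pays $r_i+(1-r_i)\sigma_i$. The second-price auction with reserve $\rho$ is $LSA(\rho\mathbf 1)$. For $m\in(0,1)^n$ and numbers $c=(c_{ij})_{i<j}$, put
$$\Delta(m,c):=\{F:\ \mathbb E_Fv=m,\ \operatorname{Cov}_F(v_i,v_j)\ge c_{ij}\text{ for all }i<j\}.$$

**Theorem 2.** *Let $\Delta=\Delta(m,c)$, where $c_{ij}<\min\{m_i,m_j\}-m_im_j$ for all $i<j$. Then $LSA(r)$ solves (1) for some $r\in V$.*

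The hypothesis says that each bound is below the largest covariance compatible with the means. It always holds for $c=0$. Setting $c_{ij}=-1$ leaves a pair unrestricted.

## 3 Preparations for the proofs: the winner condition

We use only one property of a mechanism: revenue does not change when the winner raises his bid.

**Definition 4.** A function $L:V\to\mathbb R$ satisfies the *winner condition* if for every $q\in V$ with $L(q)>0$ there is a bidder $i$ such that
$$L(y,q_{-i})\le q_i\quad\text{for all }y\in[q_i,1].\tag{2}$$

For nondecreasing $L$, (2) says simply that $L(1,q_{-i})\le q_i$. For any $L$, it implies $q_i\ge L(q)>0$.

**Lemma 1.** *If $L\le t^M$ for some $M\in\mathcal M$, then $L$ satisfies the winner condition. The condition is preserved under pointwise limits of sequences.*

*Proof.* If $L(q)>0$, some bidder $i$ wins at $q$ and pays at most $q_i$. He wins at the same price at $(y,q_{-i})$ for every $y\ge q_i$, which gives (2).

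If $L_k\to L$ and $L(q)>0$, then $L_k(q)>0$ for large $k$. One bidder satisfies (2) for infinitely many $L_k$, and hence for $L$. ∎

Define the *floor* of $M$ by
$$\underline t^M(v):=\inf_{w\ge v}t^M(w).$$
It is nondecreasing, and it satisfies the winner condition by lemma 1. Let $\lceil v\rceil_N$ be $v$ with each coordinate rounded up to a multiple of $2^{-N}$.

**Lemma 2.** *If $\Delta$ is upward closed, then $\underline R(M)\le\mathbb E_F\,\underline t^M(\lceil v\rceil_N)$ for all $F\in\Delta$ and all $N$.*

*Proof.* Fix $\varepsilon>0$. For each of the finitely many grid points $q$, choose $w(q)\ge q$ with $t^M(w(q))\le\underline t^M(q)+\varepsilon$. If $v\sim F$, the law of $w(\lceil v\rceil_N)$ dominates $F$, so it belongs to $\Delta$. Evaluate $M$ at this law and let $\varepsilon\to0$. ∎

The key fact is that, for nondecreasing functions, the winner condition is also sufficient.

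**Proposition 1.** *For a nondecreasing function $L:V\to\mathbb R$, the following are equivalent:*

1. *$L\le t^M$ for some $M\in\mathcal M$;*
2. *$L$ satisfies the winner condition;*
3. *$L\le t^S$ for some score auction $S$.*

## 4 Proof of theorem 1

In proposition 1, statement 3 trivially implies 1, and 1 implies 2 by lemma 1. Steps 1–3 show that 2 implies 3. Step 4 deduces the theorem.

Let $L$ be nondecreasing and satisfy the winner condition. Call a pair $(i,y)$, consisting of a bidder and a number, an *offer*. The symbol $*$ stands for keeping the object. For $\Gamma\subseteq[0,1]$, let $X_\Gamma$ consist of $*$ and the offers with $y\in\Gamma$.

Given a strict linear order $\succ$ on $X_\Gamma$, the *leader* at $v\in\Gamma^n$ is the highest of $(1,v_1),\dots,(n,v_n),*$. Call the order *good* if the following hold.

- **(A)** $(i,y)\succ(i,y')$ whenever $y>y'$.
- **(B)** If the leader at $v$ is $*$, then $L(v)\le0$.
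- **(C)** If the leader at $v$ is $(i,v_i)$, then $L(1,v_{-i})\le v_i$.

**Step 1.** *A good order exists for every finite $\Gamma$ containing $0$ and $1$.*

We list the elements of $X_\Gamma$ from the top down. Start at $q=\mathbf 1$. While $L(q)>0$, pick $i$ with $L(1,q_{-i})\le q_i$, append $(i,q_i)$ to the list, and lower $q_i$ to the next point of $\Gamma$. That point exists because $q_i>0$.

After finitely many rounds, $L(q)\le0$. Append $*$, and then the remaining offers in any order consistent with (A).

At the start of each round, and when $*$ is appended, the offers already listed are exactly the $(j,y)$ with $y>q_j$. Hence $v\le q$ at the moment when the leader at $v$ is appended. If that leader is $*$, then $L(v)\le L(q)\le 0$. If it is $(i,v_i)$, then
$$L(1,v_{-i})\le L(1,q_{-i})\le q_i=v_i.$$

**Step 2.** *A good order exists for $\Gamma=[0,1]$.*

The binary relations on $X=X_{[0,1]}$ form the compact product space $\{0,1\}^{X\times X}$. For each finite $\Gamma\supseteq\{0,1\}$, consider the relations whose restriction to $X_\Gamma$ is a good order. They form a closed set, which is nonempty by step 1.

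These sets shrink as $\Gamma$ grows. They therefore have the finite intersection property, and so a common element. This element is a good order on $X$, since each instance of the order axioms and of (A)–(C) involves finitely many offers.

**Step 3.** *The order gives a score auction with $t^S\ge L$.*

For $a\in X$, the set $\{y:a\succ(j,y)\}$ is an interval by (A). Let $\mu(a)$ be the sum over $j$ of the lengths of these intervals, and put
$$s_i(y):=\mu(i,y)-\mu(*).$$
If $a\succ b$, then $\mu(a)\ge\mu(b)$. The term $j=i$ shows that $s_i(y)-s_i(y')\ge y-y'$ for $y>y'$, so the scores are strictly increasing.

Let $S$ sell whenever the highest score is nonnegative. Among bidders with the highest score, it chooses the highest bid, and then the lowest index. This rule is Borel, and a winner who raises his bid still wins. With threshold payments, $S$ is a score auction.

Fix $v$ with $L(v)>0$. By (B), the leader is an offer $(i,v_i)$, so $s_i(v_i)\ge\sigma_i$. By (C), $v_i\ge L(1,v_{-i})\ge L(v)$.

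*Case 1: $s_i(v_i)=\sigma_i$.* The winner $j$, who may be $i$, has score $\sigma_i$ and bid $v_j\ge v_i$. Any lower bid of his would lose. So he pays $v_j\ge L(v)$.

*Case 2: $s_i(v_i)>\sigma_i$.* Bidder $i$ wins. Since $s_i$ is strictly increasing, he pays $\inf\{y:s_i(y)>\sigma_i\}$. For each $y$ in this set, $(i,y)$ is the leader at $(y,v_{-i})$. By (C), $y\ge L(1,v_{-i})\ge L(v)$.

This proves proposition 1.

**Step 4.** *From floors to guarantees.*

For part 1, let $M_k=M$ for all $k$. For part 2, choose $M_k$ with $\underline R(M_k)\to R^*$. By a diagonal argument, we may assume that $\underline t^{M_k}$ converges at every profile with dyadic coordinates. The limit $T$ is nondecreasing on these profiles. Define
$$L(v):=\lim_{N\to\infty}T(\lceil v\rceil_N).\tag{3}$$
The sequence in (3) is nonincreasing in $N$. So $L$ is well defined, Borel and nondecreasing.

We check the winner condition. Suppose $L(q)>0$, and write $q^N=\lceil q\rceil_N$. Then $T(q^N)>0$ for each $N$. As in lemma 1, some bidder $i$ satisfies $T(1,q^N_{-i})\le q^N_i$. One bidder does so for infinitely many $N$, and for him $L(1,q_{-i})\le q_i$.

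By proposition 1, there is a score auction $S$ with $t^S\ge L$. Take $F\in\Delta$ and apply lemma 2 to $M_k$. Letting $k\to\infty$ and then $N\to\infty$ gives
$$\lim_k\underline R(M_k)\le\mathbb E_FL\le\mathbb E_F\,t^S.$$
This proves part 2. In part 1, $S$ does not depend on $\Delta$, and $L\ge\underline t^M$. The proof of theorem 1 is complete. ∎

## 5 Proof of theorem 2

When the means are known exactly, Nature cannot freely raise values, so we replace the floor by a dual solution. Consider polynomials
$$L(v)=\alpha+\sum_i\lambda_i(v_i-m_i)+\sum_{i<j}\zeta_{ij}\big[(v_i-m_i)(v_j-m_j)-c_{ij}\big],\qquad\zeta\ge0.\tag{4}$$
Each satisfies $\mathbb E_FL\ge\alpha$ for all $F\in\Delta(m,c)$. Theorem 2 therefore follows from the next two lemmas.

**Lemma 3.** *Some polynomial (4) with $\alpha\ge R^*$ satisfies the winner condition.*

*Proof.* Let $g(v)=((v_i-m_i)(v_j-m_j))_{i<j}$. For $M\in\mathcal M$, let $W(a,b)$ be the infimum of $\mathbb E_Ft^M$ over finitely supported $F$ with $\mathbb E_Fv=a$ and $\mathbb E_Fg\ge b$. Set $W=+\infty$ if there is no such $F$. The function $W$ is convex and nondecreasing in $b$, and $W(m,c)\ge\underline R(M)$.

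Let $U$ be uniform on $[0,1]$, and let $v_i$ be the indicator of $\{U<a_i\}$. This distribution has mean $a$. Its value of $\mathbb Eg$ is continuous in $a$, and at $a=m$ it strictly exceeds $c$ in every coordinate. So $0\le W\le1$ on a ball around $(m,c)$ whose radius $\eta$ does not depend on $M$.

Hence $W$ has a subgradient $(\lambda,\zeta)$ at $(m,c)$, with $\zeta\ge0$ and norm at most $1/\eta$. Put $\alpha=W(m,c)$. The point mass at $v$ shows that
$$t^M(v)\ge W(v,g(v))\ge L(v).$$

Apply this to a sequence of mechanisms whose guarantees tend to $R^*$. The coefficients are bounded, so a subsequence of the polynomials converges. By lemma 1, the limit satisfies the winner condition. ∎

**Lemma 4.** *If a polynomial (4) satisfies the winner condition, then $L\le t^{LSA(r)}$ for some $r\in V$.*

*Proof.* $L$ is affine in each $v_i$. Its slope $\partial_iL(v_{-i})$ is nondecreasing in $v_{-i}$, but may be negative. Define
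$$\bar L(v):=\max_{0\le u\le v}L(u)=\max_{A\subseteq\{1,\dots,n\}}L(v_A,0),$$
where $(v_A,0)$ is $v$ with the coordinates outside $A$ set to zero.

The function $\bar L$ is continuous and nondecreasing, and the winner condition gives $\bar L\le 1$. Since $\zeta\ge0$, each function $v\mapsto L(v_A,0)$ is convex along segments with a nonnegative direction. So is their maximum $\bar L$.

**Step 1.** *There is $r\in V$ with*
$$\bar L(r)\le0\quad\text{and}\quad\bar L(1,r_{-i})\le r_i\ \text{ for all }i.\tag{5}$$

Fix $\delta=1/N$ and start at $q=\mathbf 1$. While $\bar L(q)>0$, make one of two moves.

*Move 1, when $L(q)=\bar L(q)$.* Pick $i$ as in (2) and lower $q_i$ by $\delta$. Just before the move,
$$\bar L(1,q_{-i})\le q_i.\tag{6}$$
To see this, take $u\le(1,q_{-i})$. If $u_i\le q_i$, then $L(u)\le L(q)\le q_i$. Otherwise,
$$\begin{aligned}L(u)&=L(q_i,u_{-i})+(u_i-q_i)\,\partial_iL(u_{-i})\\&\le L(q)+(u_i-q_i)\,\partial_iL(q_{-i})=L(u_i,q_{-i})\le q_i.\end{aligned}$$

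*Move 2, when $L(q)<\bar L(q)$.* Replace $q$ by a point $w=(q_A,0)$ with $L(w)=\bar L(q)$. If this changes coordinate $j$, the maximality of $w$ gives $\partial_jL(w_{-j})\le0$. Therefore
$$\partial_jL(u_{-j})\le0\quad\text{for all }u\le w.\tag{7}$$

Each move lowers $q$ and keeps it on the grid $\{0,\delta,\dots,1\}^n$. So the process ends at a point $r$ with $\bar L(r)\le0$. For each bidder $i$ there are three possibilities.

- If coordinate $i$ never changed, then $\bar L(1,r_{-i})=\bar L(r)\le0$.
- If it last changed in move 1, then (6) and monotonicity give $\bar L(1,r_{-i})\le r_i+\delta$.
- If it last changed in move 2, then (7) gives $\bar L(1,r_{-i})=\bar L(0,r_{-i})\le0$.

Any limit point of these vectors $r$ as $N\to\infty$ satisfies (5).

**Step 2.** *$LSA(r)$ earns at least $L$.*

If the object is unsold, then $v\le r$, and $L(v)\le\bar L(r)\le0$.

Suppose $i$ wins, and write $\sigma=\sigma_i\in[0,1]$. Every $j\ne i$ has $v_j\le(1-\sigma)r_j+\sigma$. By monotonicity, convexity and (5),
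$$L(v)\le\bar L\big((1-\sigma)(1,r_{-i})+\sigma\mathbf 1\big)\le(1-\sigma)r_i+\sigma.$$
The right side is what $i$ pays. ∎

## 6 Parametric solutions

### 6.1 An affiliated lower bound

A density $f$ is *affiliated* if it is log-supermodular, that is, $f(v\vee w)f(v\wedge w)\ge f(v)f(w)$ for all $v,w$.

**Proposition 2.** *Let $F_0$ have a positive, continuous, symmetric, affiliated and log-concave density $f$ on $V$, and let $\Delta=\Delta^\uparrow(F_0)$. Then (1) is solved by the second-price auction whose reserve maximizes expected revenue under $F_0$.*

An example is a symmetric normal distribution with correlation in $[0,1)$, truncated to $V$. A seller who was sure of $F_0$ would generally let the reserve rise with the losing bids. Once she allows for higher values, she gains nothing from doing so.

*Proof.* The revenue of a second-price auction is nondecreasing in $v$, so its guarantee equals its expected revenue under $F_0$. By theorem 1, it suffices to show that under $F_0$ no score auction earns more than the best second-price auction.

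Define the conditional virtual value
$$\varphi_i(v):=v_i-\frac{\int_{v_i}^1f(y,v_{-i})\,dy}{f(v)}.$$
By Myerson's formula, applied for each fixed $v_{-i}$, expected revenue equals the expected virtual value of the winner.

Log-concavity implies a nondecreasing hazard rate, so $\varphi_i$ is strictly increasing in $v_i$. Affiliation makes it nonincreasing in $v_{-i}$. With symmetry, these facts give
$$v_i\ge v_j\ \Longrightarrow\ \varphi_i(v)\ge\varphi_j(v).\tag{8}$$

For $b\in(0,1]^{n-1}$, put
$$f_b(y):=\int_{0\le u\le b}f(y,u)\,du,\qquad\psi(y\mid b):=y-\frac{\int_y^1f_b}{f_b(y)}.$$
Then $\int_{0\le u\le b}\varphi_1(y,u)f(y,u)\,du=\psi(y\mid b)f_b(y)$.

Integrating out variables preserves log-concavity (Prékopa, 1973) and log-supermodularity (Karlin and Rinott, 1980). The indicator of $\{u\le b\}$ has both properties. So $f_b(y)$ is log-concave in $y$ and log-supermodular in $(y,b)$. Hence $\psi$ is strictly increasing in $y$ and nonincreasing in $b$. It is also symmetric in $b$.

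Given a score auction, let $r_i=\inf\{y:s_i(y)>0\}$, with $r_i=1$ if this set is empty. Outside a null set, the auction sells exactly when some $v_i>r_i$, and it sells to such a bidder. Its revenue is thus at most
$$Q(r):=\mathbb E_{F_0}\max_{i:\,v_i>r_i}\varphi_i(v),$$
where the maximum over no bidders is zero. By (8), $Q(\rho\mathbf 1)$ is the revenue of the second-price auction with reserve $\rho$.

The function $Q$ is continuous; let $r$ maximize it. If some $r_i=0$, then $Q(r)\le Q(0)$ and we are done. Otherwise, relabel so that $r_1\ge\dots\ge r_n>0$, and suppose $r_1>r_n$.

First lower $r_1$ by $\varepsilon$. The integrand changes only where $v_1\in(r_1-\varepsilon,r_1]$. There it changes by $\varphi_1$ if $v_{-1}\le r_{-1}$, and it weakly rises otherwise. Letting $\varepsilon\to0$, optimality gives $\psi(r_1\mid r_{-1})\le0$.

Next raise $r_n$ by $\varepsilon$ instead. The integrand changes only where $v_n\in(r_n,r_n+\varepsilon]$. There it changes by $-\varphi_n$ if $v_{-n}\le r_{-n}$. Otherwise some $j\neq n$ has $v_j>r_j\ge r_n$, and by (8) nothing changes unless $v_j<v_n$. This exception has probability $O(\varepsilon^2)$, and virtual values are bounded. Hence $\psi(r_n\mid r_{-n})\ge0$.

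Up to order, $r_{-n}$ is $r_{-1}$ with $r_n$ replaced by $r_1$. So
$$0\le\psi(r_n\mid r_{-n})\le\psi(r_n\mid r_{-1})<\psi(r_1\mid r_{-1})\le0,$$
a contradiction. All the $r_i$ are therefore equal. ∎

### 6.2 Nonnegative covariances

Now let $\Delta=\Delta(m,0)$. Write $p_k(y):=(m_k-y)/(1-y)$ for the expected score of bidder $k$ when his reserve is $y$. On the set $D:=\{r:0\le r\le m,\ \sum_kr_k\le1\}$, define
$$J(r):=\sum_kr_kp_k(r_k)+\Big(1-\sum_kr_k\Big)\max_{i<j}p_i(r_i)p_j(r_j).\tag{9}$$

**Proposition 3.** *Let $\Delta=\Delta(m,0)$. Then $R^*=\max_DJ$, and $LSA(r)$ solves (1) for every maximizer $r$ of $J$ on $D$.*

*Proof.* See Appendix. ∎

The proof shows that the optimal guarantee relies on only one of the $\binom n2$ covariance constraints, namely that of a pair attaining the maximum in (9). This gives the seller a reason to treat that pair differently, even when the bidders are alike.

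**Corollary 1.** *Let $\Delta=\Delta(m,0)$, where $n\ge3$ and all means equal the same number $m\in(0,1)$.*

1. *If $m\ge2/n$, the second-price auction with reserve $1/n$ is optimal, and $R^*=(nm-1)/(n-1)$.*
2. *If $m<2/n$, let $\rho$ be the unique root in $(0,1)$ of*
$$\frac{m^2}{(1+(n-2)\rho)^2}+\frac{1-m}{(1-\rho)^2}=1,\tag{10}$$
*and let $\rho_0=\dfrac{m(n-2)\rho}{1-m+(n-2)\rho}$. Then $0<\rho_0<\rho$, and $LSA(\rho_0,\rho_0,\rho,\dots,\rho)$ is optimal. Every second-price auction with a common reserve is strictly worse.*

*Proof.* See Appendix. ∎

For $n=3$ and $m=0.3$, the reserves are about $(0.048,0.048,0.132)$ and the guarantee is about $0.105$. With means alone, Suzdaltsev's solution is a second-price auction that guarantees about $0.080$.

## 7 Extensions

### 7.1 Bayesian incentive compatibility

Suzdaltsev (2020) asks whether dominant strategies have a maxmin foundation in his setting, in the spirit of Chung and Ely (2007). We give one for deterministic mechanisms. Unlike Chung and Ely, we require participation to hold ex post.

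Let a bidder's type specify his value and his belief about the other types. No common prior is assumed. For all $i$, $y\in[0,1]$ and $q\in V$, suppose there is a type $\theta_i(y,q)$ who has value $y$ and is certain that each rival $j$ has type $\theta_j(q_j,q)$. The universal private-value type space contains such types.

A *deterministic Bayesian mechanism* assigns payments and at most one winner to each type profile. Truth-telling must be a Bayesian equilibrium, and payoffs must be nonnegative at every type profile. Its guarantee is the infimum of expected revenue over the distributions of type profiles whose value distribution lies in $\Delta$.

**Proposition 4.** *If $\Delta$ is upward closed, or is as in theorem 2, no deterministic Bayesian mechanism guarantees more than $R^*$.*

*Proof.* Let $t(v)\in[0,1]$ be the positive part of the infimum of revenue over type profiles with values $v$. The guarantee is at most $\mathbb E_Ft$ for every finitely supported $F\in\Delta$.

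Suppose $t(q)>0$. Losers never make positive payments. So at the profile $(\theta_j(q_j,q))_j$, some bidder $i$ wins and pays at most $q_i$. For $y>q_i$, the types $\theta_i(y,q)$ and $\theta_i(q_i,q)$ are certain of the same rivals. Their two incentive constraints imply that, against those rivals, $\theta_i(y,q)$ also wins and pays the same price. Hence $t(y,q_{-i})\le q_i$, and $t$ satisfies the winner condition.

The proofs of theorems 1 and 2 use only these properties of $t^M$. In particular, lemmas 2 and 3 evaluate it only at finitely supported distributions. Applied to $t$, those proofs produce a score auction with a weakly higher guarantee. ∎

### 7.2 Randomized mechanisms

Now allow Borel allocation probabilities. Incentive compatibility and individual rationality must hold at each value profile, in expectation over the lottery. With known means, the ratio of the best randomized guarantee to the best deterministic one is unbounded (Suzdaltsev, 2020, section 8). This cannot happen with a single lower-bound distribution.

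**Proposition 5.** *Let $\Delta=\Delta^\uparrow(F_0)$, for any $n\ge2$ and any distribution $F_0$ on $V$. An optimal score auction guarantees at least $1/20$ of the guarantee of any randomized mechanism.*

*Proof.* See Appendix. ∎

### 7.3 Two-sided information

Theorem 2 does not extend to an exactly known covariance matrix. Take two bidders with means $1/2$, variances $1/8$ and covariance $-1/8$, so that $v_1+v_2=1$ almost surely.

Offer bidder 1 the price $1-v_2$ when $v_2\le1/2$, and offer bidder 2 the price $1-v_1$ when $v_1<1/2$. At most one of them can afford his offer. Revenue is almost surely $\max\{v_1,v_2\}\ge\frac12+2(v_1-\frac12)^2$, so the guarantee is at least $3/4$.

Now consider the feasible distribution with masses $\frac14,\frac12,\frac14$ on $(0,1),(\frac12,\frac12),(1,0)$. A score auction that does not sell at $(\frac12,\frac12)$ earns at most $1/2$. One that sells there, say to bidder 1, charges at most $1/2$ at $(1,0)$. It therefore earns at most $5/8$.

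## 8 Conclusion

Among deterministic single-object mechanisms, Myerson's score format survives arbitrary correlation as long as the seller cannot rule out higher values. Linear scores survive lower bounds on covariances. Both facts follow from a descent that repeatedly asks a given mechanism for its winner. Three questions remain open.

- **Computing the scores.** Theorem 1 gives the form of the solution. We have no formula or efficient algorithm for the optimal scores under a general $F_0$.
- **Randomization.** We do not claim that the constant 20 is tight, and we do not identify the optimal randomized mechanism.
- **Several objects.** The winner condition relies on all revenue coming from one bidder. A different argument is needed when several bidders can win.

## Appendix: missing proofs

**Proof of proposition 3.** By theorem 2, it suffices to prove two bounds.

**Step 1.** *$\underline R(LSA(r))\ge J(r)$ for every $r\in D$.*

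Let $\beta=1-\sum_kr_k$, let $i,j$ attain the maximum in (9), and write $s_k=s_k(v_k)$. Put
$$L(v):=\sum_kr_ks_k+\beta s_is_j.$$
Since $\operatorname{Cov}_F(v_i,v_j)\ge0$, we have $\mathbb E_FL\ge J(r)$ for all $F\in\Delta$. It remains to show that $L\le t^{LSA(r)}$.

Replacing all scores by their positive parts does not lower $L$. This is clear unless both $s_i$ and $s_j$ are negative. In that case, say $r_j\le r_i$. Since $\beta\le1-r_j$ and $|s_j|\le r_j/(1-r_j)$, we have $\beta|s_j|\le r_j\le r_i$. Thus $r_is_i+\beta s_is_j\le0$, as needed.

So $L(v)\le0$ if no score is positive. If bidder $w$ wins, then $s_w\le1$ and all other positive parts are at most $\sigma_w$. Hence
$$L(v)\le r_w+\sigma_w\Big(\sum_{k\ne w}r_k+\beta\Big)=r_w+(1-r_w)\sigma_w,$$
which is his payment.

**Step 2.** *For every $r\in V$ there is $r'\in D$ with $\underline R(LSA(r))\le J(r')$.*

Let $a_k=p_k(r_k)$ if $r_k<m_k$, and $a_k=0$ otherwise. Note that $a_k<1$. Put $P=\max_{i<j}a_ia_j$ and
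$$B(\pi):=\pi+\sum_k(a_k-\pi)^+,\qquad C(\pi):=\pi+\sum_kr_k(a_k-\pi)^+.$$
The function $B$ is convex, with $B(1)=1$ and $B(\max_ka_k)<1$. Hence $\{\pi\in[P,1]:B(\pi)\le1\}$ is an interval $[\pi_0,1]$ with $\pi_0<1$.

For $\pi$ in this interval, we construct a random set $H$ of bidders from a uniform $U\in[0,1]$. If $U\le\pi$, let $H=\{k:U<a_k\}$. Inside $(\pi,1]$, choose disjoint intervals of lengths $(a_k-\pi)^+$. Let $H=\{k\}$ on the $k$th interval, and $H=\emptyset$ on the rest of $(\pi,1]$. Then
$$\Pr(k\in H)=a_k,\qquad\Pr(i,j\in H)=\min\{a_i,a_j,\pi\}\ge a_ia_j.$$

Set $v_k=1$ for $k\in H$, and $v_k=\min\{r_k,m_k\}$ otherwise. This distribution belongs to $\Delta(m,0)$. Revenue is $0$ when $H=\emptyset$, it is $r_k$ when $H=\{k\}$, and it never exceeds $1$. Therefore $\underline R(LSA(r))\le C(\pi)$.

Let $\pi$ minimize $C$ on $[\pi_0,1]$. The right derivative gives $\sum_{a_k>\pi}r_k\le1$, an inequality that is trivial if $\pi=1$. There are three cases.

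*Case 1: $\pi>\pi_0$.* The left derivative gives $\sum_{a_k\ge\pi}r_k\ge1$. Let $r'_k$ equal $r_k$, $\gamma r_k$ or $0$ according as $a_k$ is above, equal to or below $\pi$. Choose $\gamma\in[0,1]$ so that $\sum_kr'_k=1$. Then $r'\in D$. Since $p_k$ is decreasing, $p_k(r'_k)\ge a_k$ for all $k$. Thus
$$C(\pi)=\sum_kr'_ka_k\le J(r').$$

*Case 2: $\pi=\pi_0=P$.* Let $r'_k=r_k$ if $a_k>\pi$, and $r'_k=0$ otherwise. Again $r'\in D$ and $p_k(r'_k)\ge a_k$. Thus
$$C(\pi)=\sum_kr'_ka_k+\Big(1-\sum_kr'_k\Big)P\le J(r').$$

*Case 3: $\pi=\pi_0>P$.* Then $B(\pi)=1$, so the numbers $e_k:=(a_k-\pi)^+/(1-\pi)<1$ sum to one. When $e_k>0$, we have $1-a_k=(1-\pi)(1-e_k)$ and $1-r_k=(1-m_k)/(1-a_k)$. Hence
$$C(\pi)=1-\sum_k(1-r_k)(a_k-\pi)^+=1-\sum_k\frac{(1-m_k)e_k}{1-e_k}=\sum_ke_kp_k(e_k).$$
Let $r'_k=e_k$ if $e_k\le m_k$, and $r'_k=0$ otherwise. This deletes only negative terms, so $r'\in D$ and $C(\pi)\le J(r')$. ∎

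In each case, if all means are equal and all $r_k$ are equal, then all $r'_k$ are equal. We use this in the next proof.

**Proof of corollary 1.** Write $p$ for the common function $p_k$. On $[0,m]$, it is nonnegative and concave, and $yp(y)$ is strictly concave.

Let $r$ maximize $J$, with bidders 1 and 2 attaining the maximum in (9). Replace $r_1,r_2$ by their average, and $r_3,\dots,r_n$ by theirs. The new point lies in $D$, and $p(r_1)p(r_2)$ does not fall. The sum $\sum_kr_kp(r_k)$ strictly rises unless $r$ is unchanged. So $r=(y,y,z,\dots,z)$.

Put $Z=(n-2)z$. Using $y(1-p(y))=m-p(y)$, expression (9) for the pair $\{1,2\}$ becomes
$$h(z)-(1+Z)\Big(p(y)-\frac m{1+Z}\Big)^2,\qquad h(z):=\frac{m^2}{1+Z}+Zp(z).\tag{11}$$
The square vanishes exactly at $y=y(z):=mZ/(1-m+Z)\in[0,m)$.

Let $\kappa(z)$ be the left side of (10) evaluated at $z$. Then $h'=(n-2)(1-\kappa)$. The function $\kappa$ is convex, with $\kappa(0)<1<\kappa(m)$. So (10) has a unique root $\rho$ in $(0,1)$, and $\rho<m$. Moreover, $h$ strictly increases before $\rho$ and strictly decreases after it. Direct calculation gives
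$$\kappa(m/2)-1=\frac{m^2}{(1+(n-2)m/2)^2}-\frac{m^2}{(2-m)^2},$$
$$p(y(\rho))^2-p(\rho)^2=\frac{(1-m)(m-2\rho)}{(1-\rho)^2}.$$
Consequently,
$$m<2/n\iff\rho<m/2\iff y(\rho)<\rho.\tag{12}$$

Suppose $m<2/n$. The unique maximizer of (11) on $[0,m]^2$ is $(y(\rho),\rho)=(\rho_0,\rho)$. By (12), the corresponding reserves sum to less than one, so they lie in $D$. Hence, up to relabeling, they form the only maximizer of $J$, and $\rho_0<\rho$. By the remark after the preceding proof, a second-price auction guarantees at most $J(r')$ for some $r'\in D$ with equal coordinates. This is strictly less than $R^*$.

Suppose $m\ge2/n$. If $\sum_kr_k<1$, then $(y,z)$ is a local maximizer of (11) on $[0,m]^2$. This forces $y=y(z)$, and then $z=\rho$. By (12), $y\ge\rho\ge m/2\ge1/n$, which contradicts $\sum_kr_k<1$. So $\sum_kr_k=1$. Concavity now gives
$$J(r)\le p(1/n)=\frac{nm-1}{n-1},$$
with equality at $r=\mathbf 1/n\in D$. ∎

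**Proof of proposition 5.** Let $M$ be a randomized mechanism with allocation probabilities $x_i$. After subsidies are removed, the envelope formula says that bidder $i$ pays
$$v_ix_i(v)-\int_0^{v_i}x_i(y,v_{-i})\,dy.$$

Define $L(v)=\lim_N\underline t^M(\lceil v\rceil_N)$, as in (3). This function is Borel and nondecreasing, and $0\le L(v)\le\max_kv_k$. The proof of lemma 2 applies unchanged and gives $\underline R(M)\le\mathbb E_{F_0}L$.

We construct a random member of $\mathcal M$ whose revenue is always nondecreasing in $v$, and whose expected revenue at each $v$ is at least $L(v)/20$. Some realization then earns at least $\underline R(M)/20$ under $F_0$, and hence under every $G\succeq F_0$. Theorem 1 completes the proof.

**Step 1.** *Random intervals.*

Let $\ell_i(\xi,y)$ be the value of $L$ when bidder $i$ has value $\min\{\xi,1\}$ and all others have value $y$. Independently for each $i$, draw a Poisson process of points $(z,p)\in(0,1)^2$ with intensity $dz\,dp/(8p^2)$. For each point, put
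$$a:=\inf\{y\in[0,1]:\ell_i(3p,y)>z\},\qquad\inf\emptyset:=\infty.$$
If $a<p$, call $[a,p]$ a *candidate* of bidder $i$.

We claim that the expected number of his candidates containing a given $y$ is at most $1/2$. No candidate contains $1$, so fix $y<y'\le1$. Let $x(\xi)$ and $\tau(\xi)$ be his allocation and payment in $M$ when he bids $\min\{\xi,1\}$ and all others bid $y'$. The function $\xi^{-1}\int_0^\xi x$ takes values in $[0,1]$, and its derivative is $\tau(\xi)/\xi^2$ almost everywhere. Hence
$$\int_0^\infty\frac{\tau(\xi)}{\xi^2}\,d\xi\le1.$$

A candidate containing $y$ satisfies $z<\ell_i(3p,y'')$ for some $y''<y'$. The other bidders together pay at most $y'$ when they all bid $y'$. By the definition of $L$, it follows that $z<y'+\tau(\xi)$ for every $\xi>3p$. As $\tau$ is nondecreasing, $z\le y'+\tau(3p)$ for all but countably many $p$.

The expected number of such candidates with $p\ge y'$ is therefore at most
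$$\frac18\int_{y'}^1\frac{y'+\tau(3p)}{p^2}\,dp\le\frac{1+3}8.$$
Letting $y'\downarrow y$ proves the claim. Thus any given number lies in no candidate of bidder $i$ with probability at least $e^{-1/2}$.

*Keep* a candidate if its left endpoint lies in no other candidate of the same bidder. If two closed intervals meet, one contains the left endpoint of the other. So a bidder's kept candidates are disjoint. For each kept $[a,p]$, call $[a,p)$ a *gap* of that bidder.

**Step 2.** *The auction.*

A bid in one of the bidder's gaps $[a,p)$ is rounded down to $a$, and other bids are unchanged. The highest rounded bid wins. Ties favor bids outside gaps, and then the lowest index. This rule is monotone in each bidder's own bid, so threshold payments make it a member of $\mathcal M$. Only finitely many gaps meet any interval $[\varepsilon,1]$, so revenue is jointly measurable in $v$ and the Poisson points.

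The price is at most the winner's rounded bid, and at least every loser's rounded bid. Suppose one bidder raises his bid. If he was the winner, the price is unchanged. If he remains a loser, the winner's threshold weakly rises. If he becomes the winner, he pays at least the former winner's rounded bid, which is at least the former price. So revenue is nondecreasing.

**Step 3.** *Expected revenue.*

Fix $v$. Let bidder $i$ have the highest value $\xi$, and let bidder $j\neq i$ have the second-highest value $y$.

*Case 1: $y\ge\xi/3$.* With probability at least $e^{-1}$, the number $y$ lies in no gap of $i$ or $j$. Both rounded bids are then at least $y$, and so is the price. Expected revenue is at least $\xi/(3e)\ge L(v)/20$.

*Case 2: $y<\xi/3$.* Consider bidder $i$'s points with $z<L(v)$ and $\xi/3\le p\le\xi$. Each has $\ell_i(3p,y)\ge L(v)>z$, so it gives a candidate with $a\le y<p$. At most one of these candidates is kept.

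Suppose one is kept, and $y$ lies in no gap of $j$. Then every bid of $i$ below $p$ loses to $j$. His actual bid $\xi$ is rounded to at least $p>y$ and wins. So he pays at least $p$.

We now use the Mecke equation (Last and Penrose, 2017, theorem 4.1). It states that the expectation of a sum over the points of a Poisson process equals the integral, against the intensity, of the expected summand when that point is added to the process. By step 1, an added candidate is kept with probability at least $e^{-1/2}$. Independently, $y$ avoids the gaps of $j$ with probability at least $e^{-1/2}$. Expected revenue is therefore at least
$$e^{-1}L(v)\int_{\xi/3}^{\xi}\frac{p}{8p^2}\,dp=\frac{\ln3}{8e}\,L(v)\ge\frac{L(v)}{20}.\qquad∎$$
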